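\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Xt}{\bm{\mathcal{X}}}
\newcommand{\Mt}{\bm{\mathcal{M}}}
\newcommand{\Gt}{\bm{\mathcal{G}}}
\newcommand{\Tt}{\bm{\mathcal{T}}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\lamb}{\bm{\lambda}}
\newcommand{\fTT}{f_{\mathrm{TT}(R)}}
\newcommand{\fCP}{f_{\mathrm{CP}(R)}}
\newcommand{\TT}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\CP}[1]{\llbracket #1\rrbracket}

\title{Tensorized Random Projections, One Mode at a Time}
\author{Claude}
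\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Rakhshan and Rabusseau that Gaussian random projections in the tensor train (TT) and CP formats are Johnson-Lindenstrauss transforms. We contract the input one mode at a time, in all rows of the projection at once. Each step changes the squared norm by a single centered, weighted chi-square sum, so the theorem follows by induction from the textbook estimate for dense Gaussian projections. The argument treats both formats together and also yields the original variance bounds. It needs neither hypercontractivity nor a moment inequality for sums of heavy-tailed variables. The constants are explicit, and a product in the original bound on the embedding dimension becomes a maximum.
\end{abstract}

\section{Introduction}

Random projections compress a finite set of vectors while nearly preserving their lengths~\cite{JL,DG}. For inputs with $N$ modes of size $d$, a dense projection to $\RR^k$ has $kd^N$ entries and soon becomes impossible to store. Rakhshan and Rabusseau~\cite{RR} proposed two maps, $\fTT$ and $\fCP$, whose rows are random tensors of rank $R$ in the TT and CP formats. They proved that these maps preserve the squared norms of $m$ tensors within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, provided that
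\begin{equation}\label{eq:RR}
k\gtrsim \varepsilon^{-2}(1+2/R)^N\log^{2N}\frac m\delta\quad\text{(TT)},
\qquad
k\gtrsim \varepsilon^{-2}3^{N-1}(1+2/R)\log^{2N}\frac m\delta\quad\text{(CP)}.
\end{equation}

The difficulty is that the squared norm of the output is an average of $k$ variables which, for $N\ge2$, have no exponential moment. The existing analyses that we know first study a complete row and then use a separate concentration inequality to average the rows. We sum over the rows first and induct on the modes. Once the first $n-1$ modes have been contracted in every row, contracting mode $n$ in every row is linear in fresh Gaussian variables. The new squared norm is therefore one Gaussian quadratic form, and the usual estimate for such a form already contains the gain $1/\sqrt k$.

\medskip\noindent\textbf{Summary of contributions.}
We prove both main theorems of~\cite{RR}, for all orders, ranks and inputs and for every $\varepsilon>0$. Beyond the triangle and Markov inequalities, we use only the rotation invariance of Gaussian vectors and the moment generating function of a squared Gaussian. Our contribution is the induction in Theorem~\ref{thm:moment}, which removes the separate averaging step.

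\medskip\noindent\textbf{Related work.}
The partial contractions that we track are used in~\cite{RR} to bound the variance. The closest later work is that of Bujanovi\'c, Kressner and Oli\'c~\cite{BKO}, who bound all even moments of a Gaussian TT row. They write the squared norm of a partial contraction as a weighted chi-square sum, and the TT case of our Lemma~\ref{lem:step} is implicit in their Lemmas~3 and~4. Cama\~no et al.~\cite{CEMT} compute the full fourth-moment tensor of a TT row. Cazeaux et al.~\cite{CDF} prove embedding results for a related stacked TT sketch of large rank, and observe that stacking amounts to using block-diagonal cores. The CP map goes back to Sun et al.~\cite{SGTU}. Its rank-one case, the Khatri-Rao sketch, is analyzed in~\cite{AK,Ahle}.

Telescoping over independent factors is also a known device. Vershynin~\cite{V} uses it, with a Hanson-Wright bound for each increment, to prove concentration for a single rank-one random tensor. Ahle et al.~\cite{Ahle} propagate moment bounds through compositions of independent sketches. We apply this device to all $k$ rows together.

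\section{Preliminaries}

\subsection{Notations}
Vectors, matrices and tensors are written $\gb$, $\Bb$ and $\Xt$, and $[k]=\{1,\dots,k\}$. The entrywise inner product is $\langle\cdot,\cdot\rangle$. Its norm is $\|\cdot\|_2$ for vectors and $\|\cdot\|_F$ otherwise, and $\vect$ lists the entries of an array as a vector. For a real random variable, $\|Y\|_{L^p}=(\EE|Y|^p)^{1/p}$. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent standard Gaussian variables. Logarithms are natural, and $\gtrsim$ hides an absolute constant.

\subsection{Tensors}
Take cores $\Gt^1\in\RR^{1\times d_1\times R}$, $\Gt^N\in\RR^{R\times d_N\times1}$ and $\Gt^n\in\RR^{R\times d_n\times R}$ for $1<n<N$, or matrices $\Ab^n\in\RR^{d_n\times R}$ for $n\in[N]$. The associated TT and CP tensors in $\RR^{d_1\times\dots\times d_N}$ have entries
\[
\TT{\Gt^1,\dots,\Gt^N}_{j_1,\dots,j_N}=\Gt^1_{:,j_1,:}\cdots\Gt^N_{:,j_N,:},
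\qquad
\CP{\Ab^1,\dots,\Ab^N}_{j_1,\dots,j_N}=\sum_{a=1}^R\prod_{n=1}^N\Ab^n_{j_n,a}.
\]
We call $\Gt^n$ or $\Ab^n$ the $n$th \emph{factor}. As in~\cite{RR}, $R=1$ when $N=1$.

\subsection{Johnson-Lindenstrauss Transform}
A linear map $f$ has \emph{distortion at most $\varepsilon$} on a set $P$ if
\[
\bigl|\|f(\Xt)\|_2^2-\|\Xt\|_F^2\bigr|\le\varepsilon\|\Xt\|_F^2\qquad\text{for all }\Xt\in P.
\]
Taking for $P$ the pairwise differences of a point set gives the Johnson-Lindenstrauss property for distances.

\section{Tensorized Random Projections}

Both maps of~\cite{RR} have the form
\[
f(\Xt)=\frac1{\sqrt k}\bigl(\langle\Tt_1,\Xt\rangle,\dots,\langle\Tt_k,\Xt\rangle\bigr).
\]
The \emph{rows} $\Tt_i$ are independent copies of a tensor $\Tt$ whose factors have jointly independent centered Gaussian entries.

\begin{definition}
For $\fTT$, take $\Tt=\TT{\Gt^1,\dots,\Gt^N}$, with entries of variance $R^{-1/2}$ in the first and last cores and $R^{-1}$ in the others.
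\end{definition}

\begin{definition}
For $\fCP$, take $\Tt=\CP{\Ab^1,\dots,\Ab^N}$, with all entries of variance $R^{-1/N}$.
\end{definition}

Our bounds depend on the format only through the numbers
\[
(r_1,\dots,r_N)=
\begin{cases}
(R,\dots,R,1)&\text{for }\fTT,\\
(R,1,\dots,1)&\text{for }\fCP.
\end{cases}
\]
In both definitions the product of the $N$ variances is $\prod_n r_n^{-1}$. Multiplying the factors by constants with product $1$ does not change $\Tt$. We may therefore assume, and do from now on, that \emph{the entries of the $n$th factor have variance $1/r_n$}.

\section{Main Results}

Let $f$ be either map, and put
\[
V=\prod_{n=1}^N\Bigl(1+\frac2{r_n}\Bigr)=
\begin{cases}
3(1+2/R)^{N-1}&\text{for }\fTT,\\
3^{N-1}(1+2/R)&\text{for }\fCP.
\end{cases}
\]
The first statement is exactly Theorem~1 of~\cite{RR}.

\begin{theorem}\label{thm:var}
Every $\Xt\in\RR^{d_1\times\dots\times d_N}$ satisfies
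\[
\EE\|f(\Xt)\|_2^2=\|\Xt\|_F^2
\qquad\text{and}\qquad
\Var\bigl(\|f(\Xt)\|_2^2\bigr)\le\frac{V-1}{k}\,\|\Xt\|_F^4 .
\]
\end{theorem}

The second is a slightly stronger form of their Theorem~2.

\begin{theorem}\label{thm:JL}
Let $P\subset\RR^{d_1\times\dots\times d_N}$ have $m$ elements, let $\varepsilon>0$ and $0<\delta<1$, and write $L=\log(m/\delta)$. If
\[
k\ \ge\ e^5\,\varepsilon^{-2}\max\{V,\,L^{2N}\},
\]
then $f$ has distortion at most $\varepsilon$ on $P$ with probability at least $1-\delta$.
\end{theorem}

For $L\ge1$ the maximum is at most $VL^{2N}$, so we recover~\eqref{eq:RR} with the constant $3e^5$, independently of $N$ and $R$. Nothing is lost for $L<1$ either. The tail estimate of~\cite{RR} has a prefactor $e^2$, so the condition actually proved there has $(2+L)^{2N}$ in place of $L^{2N}$, and our maximum is always at most $V(2+L)^{2N}$.\footnote{Some such reading of~\eqref{eq:RR} is necessary as $L\to0$. For $N=2$ and $m=k=R=d_1=d_2=1$, the literal statement would put $\xi_1^2\xi_2^2$ within $O(L^2)$ of $1$ with probability at least $1-e^{-L}$. This is impossible, because its density is bounded near $1$.}

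\subsection{Comparison to related work}

The proof in~\cite{RR} computes the mean by Kronecker products and bounds the variance by Isserlis' theorem and a Wishart identity, with a separate recursion for each format. It then obtains concentration by citing the hypercontractive inequality for Gaussian polynomials of degree $2N$~\cite{SS}.

A second route bounds the high moments of a complete row and then averages the rows. For Khatri-Rao sketches this is done in~\cite{AK,Ahle}, with a tensor Khintchine inequality and Lata\l a's estimate for independent sums. For TT rows it is done in~\cite{BKO}, where the inequality for sums (Proposition~6) is proved by a multinomial expansion and a coefficientwise comparison of power series. The tail bounds of~\cite{BKO} are stated for large ranks, but their ingredients apply at any rank. The averaging step takes care: symmetrization and Khintchine's inequality, applied directly to complete rows, lose a factor $\sqrt p$ in $L^p$ and give the exponent $2N+1$ in~\eqref{eq:RR}.

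Our proof shares with this route the description of one contraction (Lemma~\ref{lem:step}). It replaces the two later stages, the row moments and the inequality for sums, by one induction whose case $k=1$ is the bound for a row. The second route gives a better dependence on $L$ than Theorem~\ref{thm:JL}, and we do not claim that our bound is optimal.

\section{Proofs}

By homogeneity we may assume that $\|\Xt\|_F=1$.

\subsection{Proof of Theorem~\ref{thm:var}}

Fix one row $\Tt$ and compute $\langle\Tt,\Xt\rangle$ mode by mode. Start from $\Mt^0=\Xt$, given an extra first mode of size $1$, and write $J=(j_{n+1},\dots,j_N)$ for the indices that remain after step $n$. In the TT format, step $n$ is
\begin{equation}\label{eq:tt}
\Mt^n_{b,J}=\sum_{a,j}\Gt^n_{a,j,b}\,\Mt^{n-1}_{a,j,J},\qquad b\in[r_n].
\end{equation}
In the CP format, step $1$ is~\eqref{eq:tt} with $\Gt^1_{1,j,b}=\Ab^1_{j,b}$, and the later steps are
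\begin{equation}\label{eq:cp}
\Mt^n_{a,J}=\sum_{j}\Ab^n_{j,a}\,\Mt^{n-1}_{a,j,J}\quad(1<n<N),
\qquad
\Mt^N=\sum_{a,j}\Ab^N_{j,a}\,\Mt^{N-1}_{a,j}.
\end{equation}
Put $Z_n=\|\Mt^n\|_F^2$. This depends only on the first $n$ factors, with $Z_0=1$ and $Z_N=\langle\Tt,\Xt\rangle^2$. The next lemma is all that we need to know about the two formats.

\begin{lemma}\label{lem:step}
Conditionally on the first $n-1$ factors, $Z_n$ has the law of a finite sum $\sum_l\lambda_l\xi_l^2$ with
\[
\sum_l\lambda_l=Z_{n-1}\qquad\text{and}\qquad\|\lamb\|_2^2\le Z_{n-1}^2/r_n .
\]
\end{lemma}

\begin{proof}
With the first $n-1$ factors fixed, we can write
\[
Z_n=\frac1{r_n}\sum_{b=1}^{r_n}\|\Bb\gb_b\|_2^2,\qquad\|\Bb\|_F^2=Z_{n-1},
\]
for a fixed matrix $\Bb$ and independent standard Gaussian vectors $\gb_b$. In~\eqref{eq:tt}, take $\Bb_{J,(a,j)}=\Mt^{n-1}_{a,j,J}$ and $\gb_b=\sqrt{r_n}\,\vect(\Gt^n_{:,:,b})$. In~\eqref{eq:cp}, where $r_n=1$, take $\gb_1=\vect(\Ab^n)$ and let $\Bb$ be the matrix of the linear map $\Ab^n\mapsto\Mt^n$. This matrix contains each entry of $\Mt^{n-1}$ once and is zero elsewhere.

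The eigenvalues $\mu_s\ge0$ of $\Bb^{\mathsf T}\Bb$ sum to $Z_{n-1}$. By rotation invariance, $\|\Bb\gb_b\|_2^2$ has the law of $\sum_s\mu_s\xi_s^2$. So we let $\lamb$ list each $\mu_s/r_n$ exactly $r_n$ times. Its entries sum to $Z_{n-1}$, and $\|\lamb\|_2^2=\sum_s\mu_s^2/r_n\le Z_{n-1}^2/r_n$.
\end{proof}

\paragraph{Expected isometry.}
Lemma~\ref{lem:step} gives $\EE Z_n=\EE Z_{n-1}$, so $\EE Z_N=1$. As $\|f(\Xt)\|_2^2$ is the average of $k$ independent copies of $Z_N$, its mean is also $1$.

\paragraph{Bound on the variance.}
Since $\Var(\xi^2)=2$, the lemma also gives
\[
\EE Z_n^2=\EE\bigl[Z_{n-1}^2+2\|\lamb\|_2^2\bigr]\le(1+2/r_n)\,\EE Z_{n-1}^2 .
\]
Hence $\EE Z_N^2\le V$, and the average has variance at most $(V-1)/k$. \qed

\subsection{Proof of Theorem~\ref{thm:JL}}

Let $Z_{i,n}$ be the variable $Z_n$ of row $i$, and put $S_n=\frac1k\sum_{i=1}^kZ_{i,n}$. Thus $S_0=1$ and $S_N=\|f(\Xt)\|_2^2$. We will apply Markov's inequality to the following moment bound.

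\begin{theorem}\label{thm:moment}
Let $p\ge2$ be real, and put $H_n=\prod_{s=1}^n(1+2p/\sqrt{r_s})$. For all $0\le n\le N$ and all $k\ge1$,
\[
\|S_n-1\|_{L^p}\le\frac{H_n-1}{\sqrt k}.
\]
\end{theorem}

Its proof uses a moment form of the classical chi-square estimate (see~\cite{LM}), which we prove for completeness.

\begin{lemma}\label{lem:chi}
If $Q=\sum_l\lambda_l(\xi_l^2-1)$ and $p\ge2$, then $\|Q\|_{L^p}\le2p\,\|\lamb\|_2$.
\end{lemma}

\begin{proof}
Assume $\|\lamb\|_2=1$. For $|t|\le1/3$,
\[
\log\EE e^{t(\xi^2-1)}=-t-\tfrac12\log(1-2t)=\sum_{s\ge2}\frac{(2t)^s}{2s}\le\frac{t^2}{1-2|t|}\le3t^2 .
\]
Taking $t=\pm\lambda_l/3$ and using independence gives $\EE e^{\pm Q/3}\le e^{1/3}$, so $\EE e^{|Q|/3}\le 2e^{1/3}<3$. Since $x^p\le(p/e)^pe^x$ for $x\ge0$, we get $\EE|Q|^p\le3(3p/e)^p$. This is at most $(2p)^p$, because $(2e/3)^2>3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
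We induct on $n$, for all $k$ at once. The case $n=0$ is trivial. For $n\ge1$, the induction hypothesis with $k=1$ shows that every row satisfies $\|Z_{i,n-1}\|_{L^p}\le H_{n-1}$.

Condition on the first $n-1$ factors of \emph{all} rows. The rows remain independent, so we may concatenate the $k$ weight vectors given by Lemma~\ref{lem:step}. It follows that
\[
k(S_n-S_{n-1})=\sum_{i=1}^k(Z_{i,n}-Z_{i,n-1})
\]
has the conditional law of a single sum $\sum_l\lambda_l(\xi_l^2-1)$, with $\|\lamb\|_2^2\le\sum_iZ_{i,n-1}^2/r_n$. Apply Lemma~\ref{lem:chi} conditionally, take the expectation of the $p$th powers, and use the triangle inequality in $L^{p/2}$:
\[
k\,\|S_n-S_{n-1}\|_{L^p}
\le\frac{2p}{\sqrt{r_n}}\,\Bigl\|\sum_{i=1}^kZ_{i,n-1}^2\Bigr\|_{L^{p/2}}^{1/2}
\le\frac{2p}{\sqrt{r_n}}\,\sqrt k\,H_{n-1}
=\sqrt k\,(H_n-H_{n-1}).
\]
Dividing by $k$ and adding $\|S_{n-1}-1\|_{L^p}\le(H_{n-1}-1)/\sqrt k$ completes the induction.
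\end{proof}

We can now prove Theorem~\ref{thm:JL}. By a union bound over $P$, it suffices to show that $\PP(|S_N-1|\ge\varepsilon)\le e^{-L}=\delta/m$. If $L<5$, then Chebyshev's inequality and Theorem~\ref{thm:var} bound this probability by $V/(k\varepsilon^2)\le e^{-5}\le e^{-L}$. If $L\ge5$, take $p=(L-1)/2\ge2$, so that $H_N\le(1+2p)^N=L^N$. Markov's inequality and Theorem~\ref{thm:moment} give
\[
\PP(|S_N-1|\ge\varepsilon)\le\Bigl(\frac{L^N}{\varepsilon\sqrt k}\Bigr)^{p}\le e^{-5p/2}=e^{-5(L-1)/4}\le e^{-L},
\]
as required. \qed

\paragraph{Remark.}
The last display uses only $L\ge5$ and $k\ge e^5\varepsilon^{-2}L^{2N}$. Choosing $L=(k\varepsilon^2/e^5)^{1/(2N)}$ therefore gives, for every $k$ and every $\varepsilon>0$,
\[
\PP\bigl(\bigl|\|f(\Xt)\|_2^2-1\bigr|\ge\varepsilon\bigr)\le e^5\exp\bigl[-(k\varepsilon^2/e^5)^{1/(2N)}\bigr],
\]
the bound being trivial when this $L$ is less than $5$. Up to the values of the absolute constants, this implies the intermediate concentration bounds of~\cite{RR} for both formats.

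\section{Conclusion}

A tensorized random projection can be computed in $N$ steps, each of which is conditionally a Gaussian linear map. The mean, the variance and the Johnson-Lindenstrauss property all follow from the chi-square law of one step, provided that the step is taken in all rows at once. The same description explains the gap between the formats found in~\cite{RR}. The rank divides the variance bound of a step by $R$ in $N-1$ steps of the TT map, and in only one step of the CP map.

\end{document}
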